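# Universal adversarial perturbations from pointwise curvature: optimal bounds without a quadratic model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moosavi-Dezfooli, Fawzi, Fawzi, Frossard and Soatto proved that small universal perturbations exist when the decision boundary is positively curved along a shared subspace. Their curvature condition is global: along most directions, it encloses the classification region in a ball. We prove that a pointwise condition on the *average* curvature is enough, provided the principal curvatures are not too large. The region may be non-convex and disconnected, and no quadratic approximation is assumed. For a subspace of dimension $m$, we allow principal curvatures of either sign and of size $o(\sqrt m)$ times the lower bound on their average. For this larger class of classifiers, we determine the worst-case norm of a universal perturbation up to a factor $1+o(1)$, at every fixed fooling rate between $1/2$ and $1$, when the curvature is small relative to the inverse margin. This norm is smaller than the earlier bound. The worst case is a pair of almost tangent balls.

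## 1. Introduction

A universal perturbation is a single small vector that changes the predicted label of most inputs [2]. The main theorem of [1] explains such vectors by curvature. Suppose that datapoints lie at distance $1$ from the decision boundary. Suppose also that the boundary obeys a quadratic model with curvature at least $\kappa$ along all but a fraction $\beta$ of the directions of an $m$-dimensional subspace. Then some vector of norm at most

$$\sqrt{\frac{2\log(2/\delta)}{m}}\,\kappa^{-1}+\kappa^{-1/2} \tag{1}$$

fools a fraction $1-\delta-\beta$ of the data.

As its authors point out, this hypothesis is more global than curvature in the usual sense, since it places whole sections of the classification region inside a disk. Their experiments, in contrast, measure an infinitesimal curvature averaged over directions. Does positive average curvature force universal perturbations? If so, how small are they?

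The difficulty is that crossing the boundary does not suffice. A fixed perturbation may leave the region and enter it again through another part of the boundary, and pointwise curvature bounds allow different parts to be arbitrarily close. We control this re-entry and obtain the following results.

- A bound of the form (1) holds under a pointwise lower bound on the average curvature, once an effective number $N$ of curved directions exceeds a constant times $\log(4/\delta)$ (Theorem 1). The hypothesis of [1] is a special case, with $N=m-2$.
- When the principal curvatures are $o(\kappa\sqrt m)$, the radius can be lowered asymptotically to the solution $\rho_*$ of $\mathbb P(|1+\rho g/\sqrt m|\ge\kappa\rho^2)=\delta$, where $g$ is a standard Gaussian. For small $\kappa$, no method of choosing the perturbation does better (Theorem 2).
- The requirement $N\gtrsim\log(1/\delta)$ is necessary, whatever norm is allowed (Theorem 3).

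The closest earlier result is Theorem 2 of [1], from which we take the idea of sampling the perturbation in the shared subspace. Fawzi et al. [3] analyze random noise using a global curvature defined by inscribed balls. Dohmatob et al. [4] bound the fooling rate of subspaces aligned with the gradients of the classifier, where the vector in the subspace may depend on the datapoint. They also obtain universal perturbations for data uniformly distributed on a compact region. We assume neither gradient alignment nor a particular data distribution. Georgiev et al. [5] study decision boundaries through Brownian hitting probabilities, whereas we need the label at the *end* of the path. Empirically, Jetley et al. [6] investigate the shared curved directions, and Paiton et al. [7] find principal curvatures of both signs at all the boundary points they examine.

Our proof uses three classical ideas. Bounded overlap of enlarged sets is the basis of Blichfeldt's packing bound [8]. The near-parallelism of close sheets of a hypersurface is standard in the theory of constant mean curvature; see, for example, [9]. The use of smooth upper barriers in a maximum principle goes back to Calabi [10].

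## 2. Definitions and notations

Let $\hat k$ be a measurable classifier on $\mathbb R^d$ and let $\mu$ be the data distribution. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $B(R)$ for the closed ball of radius $R$ about the origin. A vector $v$ is *$(\rho,\delta)$-universal* if

$$|v|\le\rho\qquad\text{and}\qquad \mathbb P_{x\sim\mu}\big(\hat k(x+v)\ne\hat k(x)\big)\ge1-\delta .$$

We denote by $r(x)$ a shortest vector from $x$ to the decision boundary. Throughout, $\mathcal S$ is a fixed subspace of dimension $m\ge2$, with unit sphere $\mathbb S$ and orthogonal projection $P$.

Let $V\supseteq\mathcal S$ be a subspace. An open set $\Omega\subset V$ is *regular in $U$* if, near each point of $\partial\Omega\cap U$, it is the region below a $C^2$ graph in suitable coordinates. At such a point, $\nu$ denotes the outer unit normal and $A=D\nu$ the shape operator, extended by $A\nu=0$. Its eigenvalues on the tangent space are the principal curvatures, which equal $1/R$ for a ball of radius $R$. The average curvature along $\mathcal S$ is

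$$\mathbb E_{u\sim\mathbb S}\,[u^TAu]=\operatorname{tr}(PA)/m .$$

Up to normalization, this is the statistic measured in [1].

## 3. Robustness of classifiers with decision boundaries curved on average

Fix $\kappa\in(0,1]$, $\beta\in[0,1)$ and $N\ge1$, and put $h=2\kappa(m-1)$. The factor $2$ makes $\kappa$ agree with the parameter in (1).

**Model $\mathscr M(x,\rho)$.** There are a subspace $V\supseteq\mathcal S$ and an open set $\Omega\subset V$, regular in $B(5\rho)$, with $0\in\Omega$ and $\operatorname{dist}(0,\partial\Omega)\le1$, such that:

- **(M1)** For all $u\in\mathbb S$ outside a set of probability at most $\beta$, and all $s\in[0,\rho]$, if $\hat k(x+su)=\hat k(x)$ then $su\in\Omega$.
- **(M2)** On $\partial\Omega\cap B(5\rho)$, we have $\operatorname{tr}(PA)\ge h$.
- **(M3)** On $\partial\Omega\cap B(5\rho)$, we have $\|A\|\le h/N$ and $\operatorname{tr}(PA^2)\le h^2/N$.

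Both $V$ and $\Omega$ may depend on $x$. In the main case, $x+\Omega$ is the classification region of $x$ itself, and (M2) and (M3) are pointwise conditions on the actual decision boundary. The parameter $N$ counts curved directions: a cylinder with $N$ equal nonzero principal curvatures, all along $\mathcal S$, satisfies (M2) and (M3) with equality.

**Theorem 1.** *Let $\delta\in(0,1)$, $\eta\in(0,1]$ and $L=\log(4/\delta)$, and suppose that $N\ge1024L/\eta^2$. Let $\rho_0$ be the positive root of $\kappa\rho_0^2=1+\rho_0\sqrt{2L/m}$, and set*

$$\rho=(1+\eta)\rho_0\le(1+\eta)\Big(\sqrt{2L/m}\;\kappa^{-1}+\kappa^{-1/2}\Big).$$

*If $\mathscr M(x,\rho)$ holds for almost all $x\sim\mu$, then $\mathcal S$ contains a $(\rho,\delta+\beta)$-universal perturbation.*

The proof is in Appendix A. We run a Brownian motion in $\mathcal S$ and follow a nearby ball lying outside $\Omega$. A small ball of this kind touches the boundary in at most two points, and two such points are almost antipodal. Positive average curvature makes both walls recede from the moving point, so the point tends to stay between them.

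**Remark 1.** The hypothesis of [1, Theorem 2] implies our model. (We read the inequality in its quadratic model with the sign used in its proof.) With $r=r(x)$, take $V=\mathbb R^d$ and

$$\Omega=\{v:\ \kappa|v-r|^2+r^T(v-r)<0\}.$$

This is a ball of radius $1/(2\kappa)$ with $r$ on its boundary. Along each positively curved direction, the quadratic model says that points outside $\Omega$ change label, which is (M1). Taking $s=0$ gives $0\in\Omega$, that is, $\kappa<1$. Conditions (M2) and (M3) hold with $N=m-2$. For $m\ge2+1024L/\eta^2$, Theorem 1 therefore recovers (1), up to the factor $1+\eta$ and the constant inside the logarithm. Theorem 2 improves that constant.

**Remark 2.** Controlling re-entry includes a sphere packing problem. Our argument shows that any periodic regular set $\Omega\subsetneq\mathbb R^m$ satisfying (M2) and (M3) everywhere, with $P=I$, has density at most $11e^{-N/32}$. For disjoint equal balls, this is the exponential decay of packing density, which [8] proves with a better constant.

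## 4. Optimal robustness under the curvature model

We now identify the exact radius. Let $g$ be a standard Gaussian. The function

$$\rho\longmapsto\mathbb P\Big(\Big|1+\frac{\rho g}{\sqrt m}\Big|\ge\kappa\rho^2\Big)=\mathbb P\Big(\Big|g+\frac{\sqrt m}{\rho}\Big|\ge\kappa\rho\sqrt m\Big)$$

decreases strictly from $1$ to $0$. Let $\rho_*$ be the point at which it equals $\delta$.

**Theorem 2.** *Let $\delta\in(0,1/2)$ and $\eta\in(0,1)$. There are $\varepsilon>0$ and $m_0$, depending only on $\delta$ and $\eta$, with the following properties.*

*(a) Let $\rho=(1+\eta)\rho_*$. Suppose that $\mathscr M(x,\rho)$ holds for almost all $x\sim\mu$, with (M3) replaced by $\|A\|\le\varepsilon\kappa\sqrt m$. Then $\mathcal S$ contains a $(\rho,\delta+\beta)$-universal perturbation.*

*(b) Let $m\ge m_0$ and $\kappa\le\eta/4$. There are a binary classifier on $\mathcal S=\mathbb R^m$ and a distribution $\mu$ that satisfy the assumptions of (a), with $\beta=0$ and $|r(x)|=1$, and admit no $((1-\eta)\rho_*,\delta)$-universal perturbation.*

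**Remark 3.** By (6) in Appendix B,

$$\kappa^{-1/2}<\rho_*\le\sqrt{2\log(1/\delta)/m}\;\kappa^{-1}+\kappa^{-1/2},$$

so $\rho_*$ is always smaller than (1). For $\delta=0.1$ and $\kappa m=4$, it is about $0.62$ times (1). The ball in Remark 1 has $\|A\|=2\kappa$, so part (a) covers the setting of [1] once $m\ge4/\varepsilon^2$.

The theorem of [1] needs no lower bound on $m$. In our larger class, the lower bound on $N$ cannot be avoided.

**Theorem 3.** *Let $N\ge1$ and $m\ge N+3$ be integers, and let $\delta<8^{-N-1}$. For every $\kappa\in(0,1]$ and every $\rho>0$, there are a binary classifier on $\mathcal S=\mathbb R^m$ and a distribution $\mu$ that satisfy $\mathscr M(x,\rho)$ almost surely, with $\beta=0$, and admit no $(\rho,\delta)$-universal perturbation.*

## 5. Conclusions

Positive average curvature along a shared subspace yields small universal perturbations without a quadratic model, and Theorem 2 gives their asymptotically optimal norm.

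Two limitations remain. First, (M2) concerns all nearby boundary points, whereas the experiments of [1] test only the closest one. We make no empirical claim about trained networks, and piecewise linear classifiers are covered only through a smooth enclosing set $\Omega$. Second, Theorem 3 shows that (M3) is needed as a whole. We do not know whether its bound on $\operatorname{tr}(PA^2)$ can be dropped.

## Appendix A. Proof of Theorem 1

We begin with three lemmas on a nonempty open set $\Omega\subsetneq V$. Fix $K,\ell,\lambda>0$ with $K\ell\le1/8$.

**Lemma 1.** *Let $w=\operatorname{dist}(p,\Omega)\in(0,\ell]$. Suppose that $\Omega$ is regular, with $\|A\|\le K$, in $p+B(\ell+2\sqrt{\ell/K})$. Then $p$ has at most two nearest points in $\overline\Omega$. If it has two, their normals satisfy $|\nu_1+\nu_2|^2<8Kw$.*

*Proof.* Let $z_i=p-w\nu_i$, $i=1,2$, be distinct nearest points. Put $a=|\nu_1+\nu_2|/2$ and $b=|\nu_1-\nu_2|/2>0$, so that $a^2+b^2=1$. Suppose that $a^2\ge2Kw$. We show that the boundary would cross itself.

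In the plane $E=\operatorname{span}(\nu_1,\nu_2)$, choose coordinates with $\nu_1=(b,a)$ and $\nu_2=(-b,a)$. Set

$$\tau_1=(a,-b),\qquad\tau_2=(-a,-b),\qquad R=2\sqrt2\,wb/a\le2\sqrt{w/K}.$$

Let $c_i$ be the unit-speed curve in $\partial\Omega\cap(p+E)$ with $c_i(0)=z_i$ and $c_i'(0)=\tau_i$. Along it, $|\nu(c_i(s))-\nu_i|\le K|s|$. Since $KR<1$, the intersection stays transversal and $c_i$ is defined on $[-R,R]$.

Projecting $\nu$ onto $E$ and normalizing can only increase its positive inner product with $\nu_i$. Hence $|c_i'(s)-\tau_i|\le K|s|$. For $u=(u_1,u_2)$ with $|u|\le R$, it follows that

$$c_1(u_1)-c_2(u_2)=z_1-z_2+Ju+\mathcal E(u),\qquad|\mathcal E(u)|\le KR^2/2,$$

where $Ju=\big(a(u_1+u_2),\,-b(u_1-u_2)\big)$.

We have $\|J^{-1}\|\le1/(\sqrt2ab)$. Also $z_2-z_1=(2wb,0)$, so $|J^{-1}(z_2-z_1)|=R/2$. The continuous map $u\mapsto J^{-1}(z_2-z_1-\mathcal E(u))$ thus takes values of norm at most $R/2+RKw/a^2\le R$. By Brouwer's theorem it has a fixed point, at which $c_1(u_1)=c_2(u_2)$. Comparing the normal there with $\nu_1$ and $\nu_2$ gives

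$$2b\le\sqrt2KR=4Kwb/a .$$

Then $a\le2Kw\le a^2$, which is impossible because $0<a<1$.

So every pair of distinct nearest points satisfies $|\nu_i+\nu_j|^2<8Kw\le1$. There cannot be three, because $\sum_{i<j}|\nu_i+\nu_j|^2=3+|\nu_1+\nu_2+\nu_3|^2\ge3$. ∎

We next define a potential that is small when $y$ is near the center of a large ball outside $\Omega$. Call $(p,w)$ *admissible* if $p\notin\Omega$ and $0\le w\le\operatorname{dist}(p,\Omega)$. Set

$$G(q,w)=\cosh(\lambda|q|)\cosh(\lambda(\ell-w)),\qquad\Psi(y)=\min_{(p,w)\text{ admissible}}G(y-p,w).$$

The minimum is attained, every minimizer has $w=\min(\ell,\operatorname{dist}(p,\Omega))$, and $\log\Psi$ is $\lambda$-Lipschitz. Write $D(y)=\operatorname{dist}(y,V\setminus\Omega)$. Taking $w=0$ gives

$$\Psi(y)\le\cosh(\lambda D(y))\cosh(\lambda\ell). \tag{2}$$

If $\operatorname{dist}(y,\Omega)\le s<\ell$, then every admissible pair has $w\le|y-p|+s$. Since $\cosh X\cosh Y\ge\frac12\cosh(X+Y)$, in that case

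$$\Psi(y)\ge\tfrac12\cosh(\lambda(\ell-s)). \tag{3}$$

**Lemma 2.** *Let $0\preceq Q\preceq I$ and $h'>0$. Suppose that $\Omega$ is regular in $y+B\big(D(y)+2\ell+2\sqrt{\ell/K}\big)$, and that at the boundary points in this ball*

$$\|A\|\le K,\qquad\nu^TQ\nu\le\omega,\qquad\operatorname{tr}(QA)-\tfrac87\ell\operatorname{tr}(QA^2)-3K\ge h'.$$

*Let $\theta\ge\min(1+2K\ell,\,5\omega)$. Then there is a $C^2$ function $\widetilde\Psi\ge\Psi$ near $y$, with $\widetilde\Psi(y)=\Psi(y)$, such that*

$$\operatorname{tr}\big(Q\nabla^2\widetilde\Psi(y)\big)\le\theta\lambda^2\Psi(y)-h'\lambda\big(\Psi(y)-1\big).$$

*Proof.* Let $(p,w)$ be a minimizer and put $q=y-p$. If $\operatorname{dist}(p,\Omega)>\ell$, then $p$ can be moved freely, so $p=y$. In this case $\Psi=1$ near $y$ and the claim holds.

Otherwise $w=\operatorname{dist}(p,\Omega)\le\ell$. By (2), $|q|\le D(y)+\ell$. By Lemma 1, $p$ has one or two nearest points $z_i$ in $\overline\Omega$; when $w=0$, the only one is $p$ itself. Let $\nu_i$ and $A_i$ be the normals and shape operators there.

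*Local distance functions.* The map $(z,s)\mapsto z+s\nu(z)$ is a local $C^1$ diffeomorphism at $(z_i,w)$. Let $\sigma_i$ be the $s$-component of its inverse. Its gradient is $\nu(z)$, so it is $C^2$, and

$$\nabla\sigma_i(p)=\nu_i,\qquad\nabla^2\sigma_i(p)=A_i(I+wA_i)^{-1}\succeq A_i-\tfrac87\ell A_i^2,\qquad\|\nabla^2\sigma_i(p)\|\le\tfrac87K. \tag{4}$$

For $p'$ close to $p$, every nearest boundary point is close to some $z_i$. So near $(p,w)$, the admissible pairs are exactly those with $0\le w'\le\min_i\sigma_i(p')$.

*Multipliers.* Let $G_q$ and $G_w\le0$ be the partial derivatives of $G$ at $(q,w)$.

With one nearest point, $p$ locally minimizes $G(y-p',\sigma_1(p'))$ on $\{\sigma_1\ge0\}$. Hence $-G_q+G_w\nu_1$ is a nonnegative multiple of $\nu_1$. That is, $-G_q=\alpha_1\nu_1$ with $\alpha_1\ge|G_w|$.

With two nearest points, $w>0$ and the constraint gradients $(\nu_i,-1)$ are independent. The Karush–Kuhn–Tucker conditions give $\alpha_1,\alpha_2\ge0$ with $-G_q=\sum\alpha_i\nu_i$ and $-G_w=\sum\alpha_i$.

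In both cases,

$$\sum\alpha_i\ge\max(|G_q|,|G_w|)\ge\lambda\big(\Psi(y)-1\big). \tag{5}$$

The last step uses $(\cosh X-\sinh X)\cosh Y\le1$ for $X\ge Y\ge0$.

*The barrier.* With one nearest point, let $e=\nu_1$. With two, let $e=(\nu_1-\nu_2)/|\nu_1-\nu_2|$. Put $\Pi=I-ee^T$ and $n=\Pi\nu_1$. Then $n=0$ in the first case and $n=(\nu_1+\nu_2)/2$ in the second. By Lemma 1, $|n|^2\le2K\ell\le1/4$.

For small $\xi\in V$, set $p(\xi)=p+\xi-\psi(\xi)e$. Here $\psi$ is the $C^2$ function with $\psi(0)=0$ defined implicitly by $\sigma_1(p(\xi))=w$ in the first case, and by $\sigma_1(p(\xi))=\sigma_2(p(\xi))$ in the second. Put $w(\xi)=\sigma_1(p(\xi))$. At $\xi=0$ we have $\nabla\psi=e$, $\partial_\xi p=\Pi$ and $\nabla w=n$. The pair $(p(\xi),w(\xi))$ is admissible, so

$$\widetilde\Psi(y+\xi):=G\big(y+\xi-p(\xi),\,w(\xi)\big)\ge\Psi(y+\xi).$$

Subtract the identically zero function $\sum\alpha_i\big(\sigma_i(p(\xi))-w(\xi)\big)$ and differentiate twice. The terms containing second derivatives of $p(\xi)$ cancel by the multiplier equations. So do those of $w(\xi)$ in the second case, while in the first case $w(\xi)$ is constant. This leaves

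$$\nabla^2\widetilde\Psi(y)=H-\sum\alpha_i\,\Pi\,\nabla^2\sigma_i(p)\,\Pi,$$

where $\xi^TH\xi$ is the second derivative of $G$ in the direction $(\langle e,\xi\rangle e,\langle n,\xi\rangle)$.

*Estimates.* The function $G$ is smooth and log-convex, hence convex. Direct differentiation gives

$$0\le\xi^TH\xi\le\lambda^2\Psi(y)\big(|\langle e,\xi\rangle|+|\langle n,\xi\rangle|\big)^2 .$$

Since $n\perp e$, we get $\operatorname{tr}(QH)\le\operatorname{tr}H\le(1+2K\ell)\lambda^2\Psi(y)$. Since $|\nu_1-\nu_2|\ge\sqrt3$ in the second case, we also get

$$\operatorname{tr}(QH)\le\lambda^2\Psi(y)\big(|Q^{1/2}e|+|Q^{1/2}n|\big)^2\le(2/\sqrt3+1)^2\,\omega\lambda^2\Psi(y)\le5\omega\lambda^2\Psi(y).$$

Finally, $Q-\Pi Q\Pi=ee^TQ+\Pi Qee^T$ has trace norm at most $2$. With (4), this gives

$$\operatorname{tr}\big(Q\,\Pi\nabla^2\sigma_i(p)\Pi\big)\ge\operatorname{tr}(QA_i)-\tfrac87\ell\operatorname{tr}(QA_i^2)-\tfrac{16}7K\ge h'.$$

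Combining these estimates with (5) proves the lemma. ∎

Let $W$ be a standard Brownian motion in $\mathcal S$ started at $0$, and let $T$ be the first time at which $|W|=\rho$.

**Lemma 3.** *Let $M:\mathcal S\to V$ be linear with $\|M\|\le1$. Suppose that the hypotheses of Lemma 2 hold, with $Q=MM^T$, at every point $y_0+Mv$ with $|v|\le\rho$. Suppose also that $h'>\theta\lambda$, and put*

$$\gamma=\frac{\lambda(h'-\theta\lambda)}2,\qquad c_*=\frac{h'}{h'-\theta\lambda}.$$

*Then, for $t>0$ and $0\le s<\ell$,*

$$\mathbb P\big(T>t,\ \operatorname{dist}(y_0+MW_t,\Omega)\le s\big)\le\frac{2\big(e^{-\gamma t}\cosh(\lambda D(y_0))\cosh(\lambda\ell)+c_*\big)}{\cosh(\lambda(\ell-s))}.$$

*Proof.* Let $f(v)=\Psi(y_0+Mv)$. By Lemma 2, at each point of the ball, $f$ has a touching $C^2$ upper barrier $\tilde f$ with $\frac12\Delta\tilde f\le-\gamma(f-c_*)$ at that point. Put

$$U(v,\tau)=e^{-\gamma\tau}f(v)+c_*(1-e^{-\gamma\tau}).$$

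Let $0\le\chi\le1$ be continuous with compact support in the open ball, and let $u(v,\tau)=\mathbb E_v[(\chi f)(W_\tau);\,T>\tau]$, where $\mathbb E_v$ refers to the motion started at $v$. This function solves $\partial_\tau u=\frac12\Delta u$. It is continuous on the closed cylinder $\{|v|\le\rho\}\times[0,t]$ and vanishes when $|v|=\rho$.

For $\epsilon>0$, the function $Z=U-u+\epsilon\tau$ is nonnegative when $\tau=0$ or $|v|=\rho$. Suppose it has a negative minimum. Replacing $f$ by its barrier at that point preserves the local minimum, so $(\partial_\tau-\frac12\Delta)\widetilde Z\le0$ there. But the barrier inequality gives $(\partial_\tau-\frac12\Delta)\widetilde Z\ge\epsilon$. Hence $Z\ge0$.

Letting $\epsilon\downarrow0$ and $\chi\uparrow1$ gives $\mathbb E[f(W_t);\,T>t]\le e^{-\gamma t}f(0)+c_*$. Now apply (2), (3) and Markov's inequality. ∎

**Proof of Theorem 1.** We take $v=W_{t\wedge T}$, for a time $t$ that does not depend on $x$. Then $|v|\le\rho$, and the direction of $v$ is uniform on $\mathbb S$. It suffices to show that $\mathbb P(v\in\Omega)\le\delta$ for every $\Omega$ in the model. Indeed, by (M1) the label of $x$ then changes with probability at least $1-\delta-\beta$, and Fubini's theorem gives a single vector with this fooling rate.

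*Parameters.* Since $\rho\ge\kappa^{-1/2}\ge1$, the ball $B(5\rho)$ contains a boundary point. There $h\le m\|A\|\le mh/N$, so $N\le m$. Let $\epsilon=\eta/16$, so that $m\ge N\ge4L/\epsilon^2$. Put

$$h_0=2\kappa m,\qquad t_0=\rho_0^2/m,\qquad\lambda_0=\sqrt{2L/t_0}.$$

The equation for $\rho_0$ reads $h_0t_0/2=1+\lambda_0t_0$. Therefore $\lambda_0<h_0/2$ and $(h_0-\lambda_0)t_0/2=1+L/\lambda_0$.

We apply Lemma 3 with $y_0=0$, $s=0$, $M$ the inclusion (so $Q=P$), $\omega=1$, and

$$\lambda=\max(\lambda_0,\epsilon h_0),\qquad\ell=\frac{3L}\lambda,\qquad K=\frac hN,\qquad t=\frac{t_0}{1-8\epsilon}.$$

We have $K\ell\le3L/(\epsilon N)\le3\epsilon/4$. Consequently $\frac87\ell\operatorname{tr}(PA^2)\le\frac87K\ell h\le\epsilon h_0$. Also $h-3K\ge h_0(1-4/N)\ge h_0(1-\epsilon)$. We may thus take $h'=(1-2\epsilon)h_0$ and $\theta=1+2\epsilon$.

*Locality.* For $|y|\le\rho$ we have $D(y)\le\rho+1\le2\rho$. Moreover $\ell\le\frac32\rho_0\sqrt{2L/m}$, which is at most $\rho/10$ and at most $\frac32\kappa\rho_0^2$. Since $K\ge h/m\ge1.9\kappa$, we get $2\sqrt{\ell/K}<1.8\rho$. So all the balls required by Lemma 2 lie in $B(5\rho)$.

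*Conclusion.* Since $\lambda\le h_0/2$, we have $\theta\lambda\le\lambda_0+2\epsilon h_0$. Hence

$$h'-\theta\lambda\ge h_0-\lambda_0-4\epsilon h_0\ge(1-8\epsilon)(h_0-\lambda_0)\ge h_0/4 .$$

It follows that $c_*\le4$ and $\gamma t\ge\lambda(1+L/\lambda_0)\ge\lambda+L$. As $D(0)\le1$, Lemma 3 gives

$$\mathbb P(T>t,\ W_t\in\Omega)\le2e^{-L}+16e^{-3L}\le3\delta/4 .$$

For $a>1$, Doob's inequality applied to an exponential of $|W|^2$ gives $\mathbb P(\sup_{\tau\le t}|W_\tau|^2\ge amt)\le(ae^{1-a})^{m/2}$. We have $\rho\ge(1+\epsilon)\sqrt{mt}$, because $(1+\eta/16)(1-\eta/2)^{-1/2}\le1+\eta$. Taking $a=(1+\epsilon)^2$ yields $\mathbb P(T\le t)\le e^{-m\epsilon^2/2}\le\delta/4$. Thus $\mathbb P(v\in\Omega)\le\delta$. ∎

**Proof of Remark 2.** The claim is trivial for $N<9$. For $N\ge9$, apply Lemma 3 with $M=I$, $s=0$, $K=h/N$, $\ell=1/(8K)$, $\lambda=h/4$, $h'=h/2$ and $\theta=5/4$. Then $c_*=8/3$ and $\lambda\ell=N/32$. Let $\rho\to\infty$ and then $t\to\infty$. By periodicity, $\mathbb P(y_0+W_t\in\Omega)$ tends to the density of $\Omega$. ∎

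## Appendix B. Proof of Theorem 2

Let $L=\log(4/\delta)$, $a_*=\kappa\rho_*\sqrt m$ and $b_*=\sqrt m/\rho_*$. Then $a_*b_*=\kappa m$ and $\mathbb P(|g+b_*|\ge a_*)=\delta<1/2$. This implies

$$a_*>\tfrac12,\qquad0<a_*-b_*\le\sqrt{2\log(1/\delta)}. \tag{6}$$

The first inequality holds because $\mathbb P(|g+b_*|\ge\frac12)\ge\mathbb P(|g|\ge\frac12)>\frac12$, and the second because $\mathbb P(g\ge a_*-b_*)<\frac12$. The last follows from $\delta\le2\mathbb P(g\ge a_*-b_*)\le e^{-(a_*-b_*)^2/2}$.

**Proof of (a).** Since $\kappa\le h/m\le\|A\|\le\varepsilon\kappa\sqrt m$, we have $m\ge\varepsilon^{-2}$. It follows that (M3) holds with $N=\varepsilon^{-2}$.

If $\kappa m\ge18L/\eta^2$, then $\rho_0\le(1+\eta/3)\kappa^{-1/2}\le(1+\eta/3)\rho_*$. For small $\varepsilon$, the claim then follows from Theorem 1 with $\eta/3$ in place of $\eta$.

Now let $\kappa m<18L/\eta^2$. By (6), $a_*$ and $b_*$ are bounded in terms of $\delta$ and $\eta$. Below, $o(\cdot)$ refers to $\varepsilon\to0$ with $\delta,\eta$ fixed, uniformly in all other data. We take $v=W_{t\wedge T}$ with $t=(1+\eta/2)^2\rho_*^2/m$. As before, it suffices to prove that $\mathbb P(v\in\Omega)\le\delta$.

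Rescale lengths so that $t=1$. In the new units,

$$\rho=\frac{1+\eta}{1+\eta/2}\sqrt m,\qquad h=(2+\eta)a_*-o(1),\qquad b:=\operatorname{dist}(0,\partial\Omega)\le b_* ,$$

and $\|A\|\le K:=\max(2\varepsilon a_*m^{-1/2},\,m^{-3/4})$. Thus $K\rho=o(1)$, $mK^2=o(1)$ and $K^{-1/2}=o(\rho)$. The Doob estimate above gives $\mathbb P(T\le1)=o(1)$.

Let $z=b\nu_0$ be a boundary point nearest to $0$, with normal $\nu_0$, and put $\Pi_0=I-\nu_0\nu_0^T$. We call $\langle y-z,\nu_0\rangle$ the *height* of $y$.

*Step 1: the sheet through $z$ is an almost flat graph.* For $y'\perp\nu_0$ with $|y'|\le3\rho$, lift the segment from $z$ to $z+y'$ to $\partial\Omega$ along the direction $\nu_0$, starting at $z$. As long as $|\nu-\nu_0|\le1/2$, we have $\langle\nu,\nu_0\rangle\ge7/8$. The lift then has length at most $\frac87|y'|<4\rho$. So it stays in $B(5\rho)$ and satisfies $|\nu-\nu_0|\le4K\rho=o(1)$.

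The lift therefore exists over the whole segment, and it depends continuously on $y'$ by the inverse function theorem. We obtain a continuous graph $\Gamma\subset\partial\Omega$ over the tangent disk of radius $3\rho$. On $\Gamma$, we have $|\Pi_0\nu|\le4K\rho$, and the height is $o(\rho)$.

*Step 2: nearby sheets are almost parallel to it.* Let $z_1\in\partial\Omega$ be within distance $o(\rho)$ of the tangent disk of radius $\rho$. We claim that $\tau:=|\Pi_0\nu(z_1)|=o(1)$. We may assume $\tau>5K\rho$.

The gradient of the height along $\partial\Omega$ has length $|\Pi_0\nu|$. Follow the normalized gradient from $z_1$ for length $\rho$, both forward and backward. Along this curve, $|\Pi_0\nu|\ge\tau-K\rho>4K\rho$. So the curve exists and does not meet $\Gamma$. It stays in $B(5\rho)$ and over the disk of radius $3\rho$.

Its height rises by at least $(\tau-K\rho)\rho$ in one direction and falls by at least that amount in the other. Since $z_1$ and $\Gamma$ have height $o(\rho)$, the intermediate value theorem forces $\tau-K\rho=o(1)$. This proves the claim.

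*Step 3: the tangential motion ends far from $\Omega$.* Fix $\lambda>0$. Apply Lemma 3 with

$$y_0=z,\qquad M=\Pi_0|_{\mathcal S},\qquad Q=\Pi_0P\Pi_0,\qquad s=(1+\eta/4)a_*,\qquad\ell=2s .$$

By Step 1, $D(y)=o(\rho)$ on the tangent disk of radius $\rho$. So the balls in Lemma 2 have radius $o(\rho)$. By Step 2, we may take $\omega=o(1)$ and $\theta=5\omega$.

Since $P-Q$ has trace norm at most $2$, we have $\operatorname{tr}(QA)\ge h-2K$. Also $\operatorname{tr}(QA^2)\le mK^2$. We may thus take $h'=(2+\eta)a_*-o(1)$, which gives $\gamma=\lambda(1+\eta/2)a_*-o(1)$ and $c_*=1+o(1)$. Using $D(z)=0$ and $a_*>1/2$, we obtain

$$\mathbb P\big(T>1,\ \operatorname{dist}(z+\Pi_0W_1,\Omega)\le s\big)\le4e^{\lambda s-\gamma}+4c_*e^{-\lambda s}\le4e^{-\lambda\eta/8}+4e^{-\lambda/2}+o(1).$$

As $\lambda$ is arbitrary, this probability is $o(1)$.

*Step 4: the normal motion.* The distance from $W_1$ to $z+\Pi_0W_1$ is $|\langle\nu_0,W_1\rangle-b|$. Here $\langle\nu_0,W_1\rangle$ is a centered Gaussian of variance at most $1$, and $b\le b_*<s$. Hence

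$$\mathbb P(v\in\Omega)\le\mathbb P(|g+b_*|>s)+o(1)\le\delta-\mathbb P\big(a_*<g+b_*<a_*+\eta/8\big)+o(1).$$

By (6), the subtracted probability is at least a positive constant depending only on $\delta$ and $\eta$. So $\mathbb P(v\in\Omega)\le\delta$ for small $\varepsilon$. ∎

For the lower bounds, we convert a bound on random perturbations into a bound on all perturbations.

**Lemma 4.** *Let $\Omega_0\subset\mathbb R^m$ be open and contain $0$. Suppose that $\mathbb P_{u\sim\mathbb S}(\varrho u\in\Omega_0)>\delta$ for every $\varrho\in[0,\rho']$, and let $R'\ge\rho'$. Then there are a binary classifier and a finitely supported $\mu$ with no $(\rho',\delta)$-universal perturbation, such that the region of each datapoint $x$ agrees in $x+B(R')$ with $x+U\Omega_0$ for some rotation $U$.*

*Proof.* Choose rotations $U_1,U_2,\dots$ whose empirical measures converge weakly to Haar measure. Suppose that for every $n$ some $v_n\in B(\rho')$ lies in at most $\delta n$ of the sets $U_1\Omega_0,\dots,U_n\Omega_0$. Along a subsequence, $v_n\to v$. The empirical measures of $(U_j^{-1}v_n)_{j\le n}$ then converge to the law of $|v|u$. Since $\Omega_0$ is open, the portmanteau theorem gives $\mathbb P(|v|u\in\Omega_0)\le\delta$, a contradiction.

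So for some $n$ there is no such vector. Let $\mu$ be uniform on points $x_1,\dots,x_n$ at mutual distances greater than $2R'$. Assign the first label to $\bigcup_j\big(x_j+(U_j\Omega_0\cap B(R'))\big)$ and the second label elsewhere. ∎

**Proof of (b).** Let $R=1/(2\kappa)$. Choose $d_1>1$ so close to $1$ that $d_1+\kappa d_1^2\le1+2\kappa d_1$. Let $\Omega_0$ be the union of the open balls of radius $R$ centered at $(1-R)e_1$ and $(d_1+R)e_1$.

Their closures are disjoint, $\operatorname{dist}(0,\partial\Omega_0)=1$, and all principal curvatures equal $2\kappa$. So the curvature assumptions of (a) hold when $m\ge4/\varepsilon^2$.

A point $v\notin\Omega_0$ satisfies

$$(1-2\kappa)v_1\ge1-\kappa-\kappa|v|^2\qquad\text{and}\qquad(1+2\kappa d_1)v_1\le d_1+\kappa d_1^2+\kappa|v|^2 .$$

Hence $|v_1-1|\le\kappa|v|^2/(1-2\kappa)$. For $v=\varrho u$ with $0<\varrho\le(1-\eta)\rho_*$, and since $\kappa\le\eta/4$, this implies

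$$\big|\sqrt m\,u_1-\sqrt m/\varrho\big|\le(1-\eta/2)a_* .$$

As $m\to\infty$, the distribution function of $\sqrt m\,u_1$ converges uniformly to that of $g$. Since $\sqrt m/\varrho\ge b_*$, we get, uniformly in $\varrho$,

$$\mathbb P(\varrho u\notin\Omega_0)\le\mathbb P\big(|g+b_*|\le(1-\eta/2)a_*\big)+o(1)\le1-\delta-\mathbb P\big(a_*-\eta/4<g+b_*<a_*\big)+o(1).$$

By (6), this is less than $1-\delta$ for $m\ge m_0(\delta,\eta)$. Lemma 4, with $\rho'=(1-\eta)\rho_*$ and $R'=6\rho$, completes the proof. ∎

## Appendix C. Proof of Theorem 3

Let $k=N+1$ and $R=N/h$. Take a maximal $3R$-separated set $\mathcal C\subset\mathbb R^k$ containing a point $c_0$ with $|c_0|=\max(R-1,0)$. Let $O$ be the union of the open balls of radius $R$ centered on $\mathcal C$, and let $\Omega_0=O\times\mathbb R^{m-k}$.

The origin lies in $\Omega_0$, at distance $\min(R,1)$ from its boundary. Exactly $N$ principal curvatures equal $h/N$, and the others vanish. So (M2) and (M3) hold.

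We claim that $O$ occupies at least a fraction $8^{-k}$ of every ball $B(s)\subset\mathbb R^k$.

- If $s\le8R$, shrink the ball centered at $c_0$ toward the origin by the factor $\min(1,s/(2R))$. The result lies in $O\cap B(s)$ and has radius $\min(R,s/2)\ge s/8$.
- If $s>8R$, maximality shows that the balls of radius $3R$ centered on $\mathcal C\cap B(s-R)$ cover $B(s/2)$. The concentric balls of radius $R$ are disjoint and lie in $B(s)$, so they occupy at least a fraction $6^{-k}$ of it.

For $\varrho>0$ and $u\sim\mathbb S$, the projection of $\varrho u$ onto $\mathbb R^k$ has density proportional to $(\varrho^2-|y|^2)^{(m-k-2)/2}$ on $B(\varrho)$. Since $m\ge k+2$, this density is radially nonincreasing. It is therefore a mixture of uniform distributions on centered balls. Hence $\mathbb P(\varrho u\in\Omega_0)\ge8^{-k}>\delta$ for every $\varrho\ge0$. Lemma 4, with $\rho'=\rho$ and $R'=6\rho+1$, gives the required classifier. ∎
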